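\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks[1]

\title{Classical Sampling of Balanced IQP Born Machines\\ Within Logarithmic Factors of the Xavier Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xavier-type initialization, with Gaussian angles of variance about $1/\Delta$ when each qubit meets $\Delta$ gates, has been proposed as a way to keep Instantaneous Quantum Polynomial (IQP) Born machines trainable without making them classically simulable. We show that classical sampling reaches this scale up to one logarithm. Suppose that the gates have bounded weight, that the entangling angles are independent centered Gaussians of variance at most $c/(\Delta\log n)$ for a small constant $c$, and that the circuit is \emph{balanced}: its single-qubit gates alone give bit probabilities bounded away from $0$ and $1$. Then the full output distribution can be sampled classically to inverse-polynomial total variation error, on average over the angles. The time is polynomial for all-to-all IQP circuits. It is quasi-polynomial for every architecture of polynomial size, even with noncommuting gates. For balanced two-body IQP circuits we also give a quasi-polynomial sampler for non-random angles. It applies when the coupling matrix is the sum of a matrix of spectral norm $1/\mathrm{polylog}(n)$ and a matrix of polylogarithmic rank with row norms $1/\mathrm{polylog}(n)$. Finally, on the complete graph with variance $o(1/(n\log n))$, a common mean angle $\mu_0/\sqrt n$ with fixed $\mu_0\ne0$ allows polynomial-time sampling with vanishing error, without any balance assumption.
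\end{abstract}

\section{Introduction}
A Quantum Circuit Born Machine (QCBM) generates bitstrings by measuring a parameterized state. If the circuit is of IQP type, its Maximum Mean Discrepancy (MMD) loss can be minimized on a classical computer \cite{recio}. A quantum device is then used only to draw samples. The case for these models therefore rests on the classical hardness of sampling, for which the standard evidence concerns random angles of order one \cite{bms}.

On dense architectures, such angles produce barren plateaus \cite{shen,lerch}, so training starts from small ones. De Luca, Sharma and Shrivastava \cite{deluca} propose a quantum Xavier rule, in which the variance is inversely proportional to the size of a reverse light cone. They argue that light-cone scaling avoids the exposure to classical simulation that comes with dividing the variance by the total number of parameters. On the complete graph, with observables of bounded weight, the two choices are $\sigma^2\approx1/n$ and $\sigma^2\approx1/n^2$. The question is whether sampling is hard between them.

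Earlier work points in both directions. Following Park et al.\ \cite{park}, Kang and Huh \cite{kang} prove conditional hardness at a variance $O(n^{-3/2})$ for circuits without single-qubit rotations. Classical surrogates can match the low-order moments of trained models \cite{crognaletti,xu}, but they need not be close in total variation. Indeed, Xu et al.\ \cite{xu} observe that the divergence of their surrogate grows linearly with $n$. Worst-case cluster expansions approximate amplitudes when the absolute angles at each qubit have a small sum \cite{mann,wild}, which means $\sigma^2=O(n^{-2})$ on the complete graph. Expansions that exploit Gaussian disorder go further for local observables and partition functions \cite{lutz,zlokapa,bencs}. Sampling has the added difficulty that it involves global outcomes, which are themselves correlated with the disorder.

This work gives classical samplers that are accurate in total variation on almost the whole range. The main results are:
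\begin{itemize}
\item Every balanced circuit of polynomial size with bounded-weight gates and centered Gaussian angles can be sampled in quasi-polynomial time if the total variance at each qubit is at most $c/\log n$. Depth, geometry and commutativity play no role (Theorem~\ref{thm:general}).
\item For balanced all-to-all IQP circuits the time is polynomial (Theorem~\ref{thm:poly}). With two-body gates this reaches $\sigma^2=c/(n\log n)$, which is within a factor $O(\log^2n)$ of the variance beyond which gradients vanish superpolynomially.
\item For balanced two-body IQP circuits, a spectral condition can replace randomness, at quasi-polynomial cost. The sampler then applies to every parameter vector in an explicit region, whether trained or not (Theorem~\ref{thm:spectral}).
\item A common mean of order $n^{-1/2}$, as allowed in \cite{deluca}, can replace balance. For $\sigma^2=o(1/(n\log n))$ it makes the all-to-all two-body model samplable in polynomial time with vanishing error (Theorem~\ref{thm:mean}).
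\end{itemize}

The role of balance resembles that of a nonzero mean for random permanents \cite{eldar} and of displacement in Gaussian boson sampling \cite{li}. Our samplers use the gate-by-gate scheme of Bravyi, Gosset and Liu \cite{bgl}. The new ingredient is that the amplitude ratios required by this scheme are close to low-degree polynomials in mean square under the Born distribution.

\section{Preliminaries and Mathematical Setup}
We identify bitstrings with subsets of $[n]$ and write $X_g=\prod_{i\in g}X_i$ and $Z_a=\prod_{i\in a}Z_i$. A function of $x\in\{0,1\}^n$ acts on states as a diagonal operator. Running times count arithmetic operations, and $0<\eps<1/2$. The constants $c,C$ may depend on the maximal gate weight $w\ge2$, and $C$ may change from line to line.

\subsection{IQP Born Machines}
An IQP-QCBM samples $q_\theta(x)=|\psi_\theta(x)|^2$. After absorbing the Hadamard layers and separating the single-qubit angles $h_i$, its state is
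\[
\psi_\theta=\prod_{j=1}^m e^{-\ii\theta_jX_{g_j}/2}\,\phi,\qquad \phi=\bigotimes_{i=1}^n e^{-\ii h_iX_i/2}|0\rangle ,
\]
with distinct generators of weight $2\le|g_j|\le w$. The reverse light cone of $Z_a$ is $\Gamma(a)=\{j:g_j\cdot a=1 \bmod 2\}$. Put $\Delta=\max_i|\Gamma(\{i\})|$. For the bounded-weight observables favored by a wide MMD kernel, the rule of \cite{deluca} asks for variance $O(1/\Delta)$ and mean $O(1/\sqrt\Delta)$. We call this the \emph{Xavier scale}.

\subsection{Two-Body Circuits}
For $w=2$, the angles form a real symmetric matrix $\Theta=(\theta_{ij})$ with zero diagonal. In the eigenbasis $z\in\{\pm1\}^n$ of the $X_i$, the state $\psi(h,\Theta)$ has amplitudes $2^{-n/2}\exp(-\ii h\cdot z/2-\ii z^{T}\Theta z/4)$. The operator $Z_B$ flips the signs in $B$. Averaging over the signs outside $B$ gives
\begin{equation}\label{eq:moment}
\langle X_TZ_B\rangle=\E_{z\in\{\pm1\}^B}\Big[\prod_{a\in T\cap B}z_a\prod_{a\in B}e^{\ii h_az_a}\prod_{j\in T\setminus B}\ii\sin u_j\prod_{j\notin T\cup B}\cos u_j\Big],
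\end{equation}
where $u_j=\sum_{a\in B}\theta_{aj}z_a$. The case $T=\emptyset$ is a known formula for the correlators; see \cite{xu}.

\subsection{Gaussian Circuits and Balance}
\begin{definition}[Gaussian Circuit]
A Gaussian circuit has independent parameters $\theta_j\sim\mathcal N(0,\sigma_j^2)$, each with a support $S_j\subseteq[n]$ of size at most $w$. It applies gates $U_t=\exp(-\ii\theta_{j(t)}G_t)$, $t=1,\dots,m$, to a fixed product state $\phi=\bigotimes_i\phi_i$. Each $G_t$ is Hermitian and acts on $S_{j(t)}$, and $\sum_{t:j(t)=j}\|G_t\|\le1$ for every $j$. The \emph{variance loads} are
\[
\eta_s=\max_{|A|=s}\ \sum_{j:\,A\subseteq S_j}\sigma_j^2,\qquad 1\le s\le w .
\]
\end{definition}

Fixed single-qubit gates may be inserted anywhere, since moving them to the start preserves supports and norms. An IQP circuit with common variance $\sigma^2$ has $\eta_1=\sigma^2\Delta$.

\begin{definition}[Balance]
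For $0<\beta\le1/2$, a circuit is $\beta$-balanced if $|\phi_i(0)|^2\ge\beta$ and $|\phi_i(1)|^2\ge\beta$ for all $i$. For IQP circuits this reads $\beta\le\sin^2(h_i/2)\le1-\beta$.
\end{definition}

Data-dependent initialization chooses the $h_i$ to reproduce the one-bit frequencies of the data \cite{recio,lerch}. The circuit is then $\beta$-balanced exactly when these frequencies lie in $[\beta,1-\beta]$.

\section{Main Results: Classical Sampling in Total Variation}
We state and interpret the results here and prove them in Appendix~\ref{app}. Each algorithm receives the circuit and its angles. Its output distribution is denoted by $\tilde q_\theta$.

\subsection{Arbitrary Architectures}
\begin{theorem}[Sampling Under Gaussian Initialization]\label{thm:general}
For every $w\ge2$ there is $c>0$ with the following property. Consider a $\beta$-balanced Gaussian circuit and put $L=\log(nm/\eps)$. Suppose that either
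\[
\text{(a)}\ \ \eta_1\le c\beta^w/L,\qquad\text{or}\qquad\text{(b)}\ \ \eta_s\le c(\beta/L)^s\ \text{ for all }1\le s\le w .
\]
Then a classical sampler running in time $e^{O(L^2)}$ achieves $\E_\theta\,\TV(\tilde q_\theta,q_\theta)\le\eps$.
\end{theorem}

For constant $\beta$ and polynomial $m$ and $1/\eps$, condition (a) is the Xavier rule with the variance divided by $O(\log n)$. Shared parameters are allowed. For example, the theorem covers QAOA of any polynomial depth on the Sherrington--Kirkpatrick model with couplings of variance $1/n$, provided the absolute cost angles sum to at most $c/\sqrt{\log n}$.

The proof constructs, for each $g$ of bounded weight, a computable function $P_g$ such that
\begin{equation}\label{eq:idea}
\|(X_g-P_g)\psi_\theta\|^2=\sum_x|\psi_\theta(x\oplus g)-P_g(x)\psi_\theta(x)|^2
\end{equation}
is small on average. This function is a Taylor polynomial in $\theta$ of the ratio $\psi_\theta(x\oplus g)/\psi_\theta(x)$. The ratio can have poles, and its Taylor series need not converge. However, the vector in \eqref{eq:idea} is an entire function of $\theta$, and its norm already includes the Born weights. We therefore need neither a zero-free region nor a description of typical outcomes.

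\subsection{Polynomial Time for Dense IQP Circuits}
\begin{theorem}[Polynomial-Time Sampling]\label{thm:poly}
Fix $w\ge2$ and $\gamma>0$. There is $c>0$ with the following property. Consider a $\beta$-balanced IQP circuit with independent centered Gaussian entangling angles, and put $L=\log(n/\eps)$. Suppose that
\[
\eta_1\le c\beta/L,\qquad \eta_s\le c\,n^{-\gamma}(\beta/L)^s\quad(2\le s\le w).
\]
Then a classical sampler running in time $(n/\eps)^{O(1)}$ achieves $\E_\theta\,\TV(\tilde q_\theta,q_\theta)\le\eps$. The exponent depends only on $w$ and $\gamma$.
\end{theorem}

If all generators of weights $2,\dots,w$ are present with a common variance, then $\eta_s\le(w/n)^{s-1}\eta_1$. Decreasing $c$ gives the following.

\begin{corollary}[All-to-All Circuits]\label{cor:dense}
For these circuits, the conclusion of Theorem~\ref{thm:poly} holds whenever $\beta\ge Ln^{\gamma-1}$ and $\sigma^2\le c\beta/(\Delta L)$.
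\end{corollary}

Take $w=2$, constant $\beta$ and inverse-polynomial $\eps$. Three comparisons show the extent of this result.
\begin{enumerate}
\item \textbf{Size of the angles.} At $\sigma^2=c/(n\log n)$, the absolute angles at each qubit sum to order $\sqrt{n/\log n}$. This is far outside the range of worst-case cluster expansions.
\item \textbf{Barren plateaus.} By \eqref{eq:moment} and Jensen's inequality, each first derivative of a correlator of weight at most $n/2$ has second moment at most $((1+e^{-2\sigma^2})/2)^{n/2-1}$. A Gaussian kernel of bandwidth $\Omega(1)$ gives exponentially small mass to higher weights. Hence MMD gradients are superpolynomially small once $\sigma^2=\omega(\log n/n)$. A common variance that is both free of barren plateaus and hard to sample must lie between $c/(n\log n)$ and $O(\log n/n)$.
\item \textbf{Necessity of balance.} Kang and Huh \cite[Theorem 11]{kang} consider the complete bipartite graph with $h=0$ and a variance $O(n^{-3/2})$. Under their hardness and anticoncentration conjectures for real Gaussian permanents, polynomial-time sampling to a certain inverse-polynomial error collapses the polynomial hierarchy. The same ensemble satisfies Theorem~\ref{thm:poly} once every qubit is rotated by a fixed angle outside $\pi\mathbb Z$, however small.
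\end{enumerate}

\subsection{Arbitrary Parameters and Nonzero Means}
Training makes the angles dependent. For two-body circuits, independence can be replaced by a deterministic condition.

\begin{theorem}[Sampling Under a Spectral Condition]\label{thm:spectral}
There is an absolute constant $C$ with the following property. Let $\psi(h,\Theta)$ be $\beta$-balanced and put $L=\log(n/\eps)$. Suppose that $\Theta$ agrees off the diagonal with $\Theta_0+\Theta_1$, for given real symmetric matrices such that $\|\Theta_0\|\le\rho$, $\operatorname{rank}\Theta_1\le R$, and every row of $\Theta_1$ has Euclidean norm at most $\rho$. If
\[
\rho\le\Big(\frac{\beta}{(R+1)L}\Big)^{C},
\]
then a classical sampler running in time $n^{O((R+1)L)}$ achieves $\TV(\tilde q_\theta,q_\theta)\le\eps$.
\end{theorem}

By \eqref{eq:moment}, $q_\theta(x_i=1)$ is within $\rho^2$ of $\sin^2(h_i/2)$. Up to a factor of two in $\beta$, balance therefore says that no output bit is nearly constant.

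Couplings drawn from $\mathcal N(\mu,\sigma^2)$ give $R=1$ and $\rho=O((\sigma+|\mu|)\sqrt n)$ with high probability. For balanced circuits, the theorem thus covers both the variance rule and the mean rule of \cite{deluca}, up to polylogarithmic factors. It continues to apply during training for as long as its hypotheses hold.

In \cite{deluca}, the single-qubit angles have the same small mean and variance as the others, so $\beta$ is tiny. A nonzero mean can compensate for this.

\begin{theorem}[Sampling With a Nonzero Mean]\label{thm:mean}
Fix $\mu_0\neq0$. There is $c>0$ such that the following holds for large $n$. Let all $h_i$ and all $\theta_{ij}$, $i<j$, be independent $\mathcal N(\mu_0/\sqrt n,\sigma^2)$ variables. If $\eps\ge n^{-1/10}$ and $\sigma^2\le c\,\eps^4/(n\log n)$, then a classical sampler running in time $n^{O(1)}$ has expected total variation error at most $\eps$.
\end{theorem}

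The reason is that the common coupling acts on each qubit as a field $\mu_0\sum_jz_j/\sqrt n$, which is typically of order one. The state is close to a superposition of polynomially many balanced circuits.

\section{Conclusion and Future Work}
For balanced circuits with bounded-weight gates, lowering the Xavier variance by one logarithm permits classical sampling of the entire output distribution. The time is quasi-polynomial in general and polynomial for all-to-all IQP circuits. For balanced two-body circuits, quasi-polynomial sampling persists throughout a deterministic region of parameter space.

These results are asymptotic, and the exponents have not been optimized. They do not reach constant $\sigma^2\Delta$, which is the coupling scale reported for published trained models \cite{xu}. The complexity at that scale remains open. It is also open whether the rank condition in Theorem~\ref{thm:spectral} can be removed, leaving only a bound on the squared angles in each light cone.

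\appendix
\section{Proofs}\label{app}

\subsection{From Amplitude Ratios to Samples}
The output distributions of two pure states, under any measurement, differ in total variation by at most the sine of the angle between the states. We use this in both lemmas below. The first is a robust form of gate-by-gate sampling \cite{bgl}.

\begin{lemma}\label{lem:sample}
Let $\psi_0=\phi$ be a product state and $\psi_t=U_t\psi_{t-1}$, where $U_t$ acts on a set $V_t$ of at most $w$ qubits. Let $P_{t,g}$, $g\subseteq V_t$, be functions with $P_{t,\emptyset}=1$. Put
\[
\delta_t^2=\sum_{g\subseteq V_t}\|(X_g-P_{t,g})\psi_{t-1}\|^2,\qquad\delta=\sum_{t=1}^m\delta_t .
\]
With $O(m)$ evaluations of these functions, one can (i) sample $|\psi_m|^2$ to total variation error $\delta$, and (ii) compute, for a given $x$, a random number $\hat\psi(x)$ such that $\sum_x\E|\hat\psi(x)-\psi_m(x)|^2\le2\delta$.
\end{lemma}

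\begin{proof}
At step $t$, group the strings into blocks by their bits outside $V_t$. In each block, let $y$ be the string vanishing on $V_t$, and let $a_t$ be the unit vector on the block with $a_t(y\oplus g)\propto P_{t,g}(y)$. Let $\Pi_t$ project onto the span of these vectors. Comparing $\psi_{t-1}$ on each block with $\psi_{t-1}(y)(P_{t,g}(y))_g$ gives $\|(1-\Pi_t)\psi_{t-1}\|\le\delta_t$.

(i) Draw $x_0$ from $|\phi|^2$, and draw $x_t$ from $|U_ta_t|^2$ on the block of $x_{t-1}$. The gate $U_t$ preserves the mass of each block. If $a_t$ were the normalized restriction of $\psi_{t-1}$, this step would therefore map $|\psi_{t-1}|^2$ to $|\psi_t|^2$. Its error on input $|\psi_{t-1}|^2$ is at most the average sine of the angle between that restriction and $a_t$. By Cauchy--Schwarz this is at most $\delta_t$. These errors add.

(ii) Put $x_m=x$. For $t=m,\dots,1$, draw $x_{t-1}$ from $|a_t|^2$ on the block of $x_t$. Return
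\[
\hat\psi(x)=\phi(x_0)\prod_t\frac{(U_ta_t)(x_t)}{a_t(x_{t-1})}.
\]
Summing over paths gives $\E\hat\psi=U_m\Pi_m\cdots U_1\Pi_1\phi$, which is within $\delta$ of $\psi_m$ by telescoping. It also gives
\[
\sum_x\E|\hat\psi(x)|^2\le\sum_{x_0,\dots,x_m}|\phi(x_0)|^2\prod_t|(U_ta_t)(x_t)|^2=1 .
\]
Hence the mean squared error is at most $2-2\operatorname{Re}\langle\psi_m,\E\hat\psi\rangle\le2\delta$.
\end{proof}

The second lemma uses rejection sampling for linear combinations, as in \cite{tang}.

\begin{lemma}\label{lem:super}
Let $\chi=\sum_{l=1}^M\alpha_l\psi^{(l)}$ and $A=\sum_l|\alpha_l|$. Suppose that Lemma~\ref{lem:sample} applies to $\psi^{(l)}$ with error $\delta^{(l)}$, and put $\delta=\sum_l|\alpha_l|\delta^{(l)}/A$. For any unit vector $\psi$, one can sample $|\psi|^2$ with $O(MA^2\log(1/\eps))$ calls to that lemma and error at most
\[
2\|\chi-\psi\|+\eps+O\big(A^2\log(1/\eps)\sqrt\delta\big).
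\]
\end{lemma}

\begin{proof}
We may assume $\|\chi-\psi\|\le1/2$ and $\delta\le1$. Put $f(x)=(\sqrt{|\alpha_l|/A}\,\psi^{(l)}(x))_l$. Then $\chi(x)=A\langle e,f(x)\rangle$ for a fixed unit vector $e$. An ideal trial draws $x$ from the mixture $\|f(x)\|^2$ and accepts with probability $|\langle e,f(x)\rangle|^2/\|f(x)\|^2$. It returns $x$ with probability $|\chi(x)|^2/A^2$. Thus $\lceil4A^2\log(1/\eps)\rceil$ trials produce a sample of $|\chi|^2/\|\chi\|^2$, except with probability $\eps$.

Lemma~\ref{lem:sample}(i) implements the proposal with error $\delta$. Replace $f$ by the estimate $\hat f$ from part (ii), rejecting if $\hat f=0$. The acceptance probability changes by at most $\|\hat f-f\|/\|f\|$, whose mean is $\sum_x\|f(x)\|\,\E\|\hat f(x)-f(x)\|\le\sqrt{2\delta}$. Summing over trials proves the claim.
\end{proof}

\subsection{Proof of Theorem 1 -- Sampling Under Gaussian Initialization}\label{app:gauss}
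Fix an integer $k\ge1$ and a nonempty $g$ with $|g|\le w$. Write $\psi_\theta=U(\theta)\phi$. For a tuple $J=(j_1,\dots,j_N)$ of parameter indices, repetitions allowed, put $\theta_J=\prod_l\theta_{j_l}$ and $\partial_J=\prod_l\partial_{\theta_{j_l}}$. Define
\begin{equation}\label{eq:taylor}
c_J(x)=\partial_J\frac{\psi_\theta(x\oplus g)}{\psi_\theta(x)}\Big|_{\theta=0},\qquad P_g=\sum_{N<k}\frac1{N!}\sum_{|J|=N}\theta_Jc_J ,
\end{equation}
and
\[
\xi=\max_{|B|\le w^2k}\ \max_{i\in B}\ \sum_{j:\,i\in S_j}\sigma_j^2\beta^{-|S_j\cap B|}.
\]

\begin{lemma}\label{lem:gauss}
If $k\xi$ is below a constant depending only on $w$, then $(\E\|(X_g-P_g)\psi_\theta\|^2)^{1/2}\le C2^{-k}$.
\end{lemma}

\begin{proof}
Relabel each bit so that $r_i=|\phi_i(1)/\phi_i(0)|$ lies in $[\sqrt\beta,1]$. Associate with $J$ the nodes $0,1,\dots,N$, with supports $g,S_{j_1},\dots,S_{j_N}$. Let $H_J$ be the graph joining nodes whose supports meet. Let $\tau(J)$ be its number of spanning trees, and let $d_i(J)$ be the number of nodes whose support contains $i$.

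\emph{Step 1: the coefficients.} By the product rule, $\partial_JU(0)$ is a linear combination, with absolute coefficients summing to at most one, of products of $N$ operators of norm at most one. There is one operator on each $S_{j_l}$. For a set $B$ of nodes, put
\[
M_B(x)=\frac{\big(X_g^{\mathbf 1(0\in B)}\,\partial_{J_{B\setminus\{0\}}}U(0)\phi\big)(x)}{\phi(x)} .
\]
Since $\phi$ is a product state, $M_B$ factors over the components of $H_J[B]$ and depends only on the bits in their supports. Each local operator has absolute row and column sums at most $2^{w/2}$. Therefore $|M_B(x)|$ is at most $2^{w|B|/2}$ times the product of $r_i^{-1}$ over the qubits touched by $B$ that have $x_i=1$.

The ratio in \eqref{eq:taylor} equals $\partial_s\log((1+sX_g)\psi_\theta)(x)$ at $s=0$. Thus $c_J$ is a cumulant:
\[
c_J=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}M_B ,
\]
where $\pi$ runs over partitions of the nodes. We bound it as in \cite{fmn}. Splitting each block into its components gives $c_J=\sum_{\pi'}u(H_J/\pi')\prod_{B\in\pi'}M_B$, where $\pi'$ has connected blocks. Here $u(H)$ is the sum of $(-1)^{|\pi|-1}(|\pi|-1)!$ over partitions of $H$ into independent sets. The tree-graph inequality \cite{penrose} states that $|u(H)|$ is at most the number of spanning trees of $H$. A partition $\pi'$ together with a spanning tree of $H_J/\pi'$ can be encoded injectively by a spanning tree of $H_J$ with the edges inside blocks marked. There are at most $2^N\tau(J)$ marked trees, so
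\begin{equation}\label{eq:coef}
|c_J(x)|\le C^{N+1}\tau(J)\prod_ir_i^{-d_i(J)x_i}.
\end{equation}

\emph{Step 2: the residual.} The vector $F(\theta)=U^{-1}(X_g-P_g)U\phi$ is entire in $\theta$. By \eqref{eq:taylor}, it has no terms of degree below $k$. Its degree-$N$ part is $F_N=\frac1{N!}\sum_{|J|=N}\theta_Jv_J$, where
\[
v_J=\Big[\mathcal D_J(X_g)-\sum_{A\subseteq[N],\,|A|<k}\mathcal D_{J_{A^c}}(c_{J_A})\Big]\phi,\qquad\mathcal D_I(O)=\partial_I(U^{-1}OU)\big|_{\theta=0}.
\]
Each $\mathcal D_I(O)$ is a combination, of total weight at most one, of nested commutators with local operators of norm at most one. A nested commutator vanishes unless each new operator meets the preceding support. A nonzero term therefore requires both $H_{J_A}$ and $H_J$ to be connected. In that case spanning trees of $H_{J_A}$ extend injectively to $H_J$, so
\[
\tau(J_A)\le\bar\tau(J):=\min\{\tau(J),k^k\}.
\]

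Expanding the commutators writes $v_J$ as a combination, of total weight at most $C^{N+1}\bar\tau(J)$, of vectors $W_1DW_2\phi$. Here $D$ is diagonal, depends only on the bits touched by $A\cup\{0\}$, and satisfies $|D(x)|\le\prod_ir_i^{-d_ix_i}$ with $d_i=d_i(J_A)$. The products $W_1,W_2$ together contain one local operator for each remaining node. For the term $\mathcal D_J(X_g)$, take $D=1$ and $d_i=0$, and count $X_g$ among the local operators. In all cases $\sum_id_i\le wk$.

\emph{Step 3: inner products.} Take one such vector for $J$ and one for $J'$, where $|J|=|J'|=N$. Let $t_i=d_i(J)+d_i(J')$, and suppose that $t_i\ge2$ on every touched qubit. The untouched qubits contribute a factor of one. On the others, expand the inner product as a sum over paths of bitstrings. The absolute products of matrix entries of the local operators sum to at most $C^{N+1}$.

Suppose that qubit $i$ has values $b,b'$ at the ends of a path, and values $x_i,x_i'$ at the two diagonal operators. Its remaining contribution is at most $r_i^{E_i}$, where
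\[
E_i=b+b'-d_ix_i-d_i'x_i'.
\]
We claim that $E_i\ge2-t_i$. This is clear if $x_i=x_i'=0$. Otherwise the bit equals $1$ somewhere on the path. It changes at most $t_i-d_i-d_i'$ times, so $b+b'\ge2-(t_i-d_i-d_i')$, and the claim follows. We also have $E_i\ge-d_i-d_i'$. Consequently
\begin{equation}\label{eq:inner}
|\langle v_J,v_{J'}\rangle|\le C^{N+1}\bar\tau(J)\bar\tau(J')\min\Big\{\prod_{i:\,t_i>0}\beta^{1-t_i/2},\ \beta^{-wk}\Big\}.
\end{equation}

\emph{Step 4: the Gaussian average.} By Wick's formula, $\E\|F_N\|^2$ is $N!^{-2}$ times a sum over the $(2N-1)!!$ pairings of the positions of $(J,J')$ and over labels $l_1,\dots,l_N$ of the pairs. The summand is $\langle v_J,v_{J'}\rangle\prod_a\sigma_{l_a}^2$. All $t_i$ are even, so \eqref{eq:inner} applies. For any ordering of the pairs,
\[
\prod_{i:\,t_i>0}\beta^{1-t_i/2}=\prod_{a=1}^N\beta^{-|S_{l_a}\cap B_a|},\qquad B_a=g\cup S_{l_1}\cup\dots\cup S_{l_{a-1}} .
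\]

First let $N\le wk$. Bound $\bar\tau$ by $\tau$, and write each $\tau$ as a sum of indicators over the $(N+1)^{N-1}$ labeled trees. Fix the pairing and both trees. Identifying paired nodes and the two roots gives a connected graph. Order the pairs so that each is adjacent to the root or to an earlier pair. Each label must then meet a specified earlier support, and $|B_a|\le w^2k$. Summing over the labels from last to first costs at most $w\xi$ each time. Hence
\[
\E\|F_N\|^2\le C^{N+1}\frac{(2N-1)!!\,(N+1)^{2N-2}}{N!^2}(w\xi)^N\le C(Ck\xi)^N .
\]

Now let $N>wk$. Use the bounds $k^k$ and $\beta^{-wk}$ in \eqref{eq:inner}. In a nonzero term, the intersection graph of $g,S_{l_1},\dots,S_{l_N}$ is connected. A single sum over trees gives
\[
\E\|F_N\|^2\le C^{N+1}k^{2k}\beta^{-wk}\frac{(2N-1)!!\,(N+1)^{N-1}}{N!^2}(w\eta_1)^N\le C(Ck\xi)^N .
\]
Here we used that the fraction is at most $(2e)^N$, that $k^{2k}\beta^{-wk}\le(k/\beta)^N$, and that $\eta_1/\beta\le\xi$. If $Ck\xi\le1/4$, Minkowski's inequality over $N\ge k$ proves the lemma.
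\end{proof}

Choose $k=\lceil\log_2(Cm/\eps)\rceil=O(L)$. We have both $\xi\le\eta_1\beta^{-w}$ and
\begin{equation}\label{eq:xi}
\xi\le\sum_{s=1}^w(w^2k)^{s-1}\eta_s\beta^{-s},
\end{equation}
the latter by summing over the possible sets $S_j\cap B$. Either hypothesis of the theorem therefore gives $k\xi\le Cc$. Every prefix of the circuit satisfies the same hypotheses. Lemmas~\ref{lem:sample} and~\ref{lem:gauss} give expected error at most $Cm2^{-k}\le\eps$. Direct evaluation of \eqref{eq:taylor} through the cumulant formula takes time $(2mk)^{O(k)}=e^{O(L^2)}$. \qed

\subsection{Proof of Theorem 2 -- Polynomial-Time Sampling}
Keep the notation of Appendix~\ref{app:gauss}, with $S_j=g_j$. Since $m\le n^w$, we have $k=O(L)$. We may assume $k\le n$, because otherwise state-vector simulation takes time $e^{O(k)}$. We replace $P_g$ by a function that can be evaluated in time $e^{O(k)}n^{O(1)}$.

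\emph{Step 1: reweighting.} Let $Q$ be obtained from $P_g$ by multiplying each $c_J$ by a number in $[-1,1]$ that is independent of $\theta$, of $x$, and of the order of $J$. The bounds on $F_N$ used only \eqref{eq:coef} and the locality of $c_J$. They therefore hold for every homogeneous part of $U^{-1}QU\phi$, including those of degree below $k$. In particular,
\begin{equation}\label{eq:reweight}
\E\|Q\psi_\theta\|^2\le C .
\end{equation}

\emph{Step 2: discarding terms with many cycles.} For connected $H_J$, form the bipartite incidence graph between the touched qubits on one side, and the root and the distinct generators of $J$ on the other. Let $\mathrm{ex}(J)$ be its number of edges outside a spanning tree. Suppose that the generators are added in an order in which each meets the union $B$ of the earlier supports. Then each new generator contributes $|S_j\cap B|-1$ to $\mathrm{ex}(J)$. Thus $\mathrm{ex}$ cannot decrease under connected extension.

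Let $Q$ consist of the terms with $\mathrm{ex}(J)>p$. In Step 4 above, any contributing list of labels then has at least $p/w$ positions with $|S_{l_a}\cap B_a|\ge2$. There are at most $2^N$ choices of these positions. For $N\le wk$, the sum at each of them involves only the terms $s\ge2$ of \eqref{eq:xi}, which total at most $n^{-\gamma}Cc/k$. The other positions cost at most $Cc/k$. For $N>wk$ we keep the previous bound. For small $c$, this gives
\[
(\E\|Q\psi_\theta\|^2)^{1/2}\le C\big(n^{-\gamma p/(2w)}+2^{-k}\big).
\]
With $p=\lceil2wk/(\gamma\log_2n)\rceil$, these terms can be dropped at cost $C2^{-k}$. Note that $n^p\le ne^{O(k)}$.

\emph{Step 3: listing the remaining terms.} Group the tuples by their multiset of generators. A multiset with multiplicities $(\alpha_j)$ has coefficient $\prod_j1/\alpha_j!$. Its \emph{shape} is the multihypergraph obtained by forgetting the names of the qubits outside $g$. A shape is specified by a tree on $O(k)$ nodes, at most $p$ additional edges, the multiplicities, and the names of the root qubits. We can therefore produce a list containing all shapes in time $e^{O(k)}k^{O(p)}$.

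For an IQP circuit, $M_B$ equals $(-\ii/2)^{|B\setminus\{0\}|}$ times the product of $y_i=\phi_i(1-x_i)/\phi_i(x_i)$ over the qubits of odd degree in $B$. Hence $c_J$ is a polynomial in the $y_i$ that depends only on the shape. It has at most $\prod_i(d_i(J)+1)\le2^{wk}$ monomials. The moment--cumulant recursion over subsets computes it in time $e^{O(k)}$.

For each shape and monomial, it remains to evaluate a sum of the form
\[
\sum_f\ \prod_{e}\theta_{f(e)}^{\alpha_e}\prod_vy_{f(v)}^{b_v}.
\]
Here $f$ runs over injective maps from the vertices to $[n]$ that fix $g$, and $\theta_S=0$ if $S$ is not a generator of the current prefix.

\emph{Step 4: color coding \cite{ayz}.} Let $\ell\le wk$ be the number of vertices outside $g$. Color $[n]\setminus g$ at random with $\ell$ colors, and keep only the maps that use each color once. To compute this restricted sum, enumerate the images of the at most $p$ qubit vertices on the additional edges. What remains is a sum over a tree. It is computed from the leaves upward, with tables indexed by the image of a vertex and the set of colors used below it. The time is $e^{O(k)}n^{O(p)}$.

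The same procedure counts isomorphisms between two shapes, by using one of them as the host, with distinct colors and indicator weights. We can thus divide the contribution of each listed shape by the total number of isomorphisms to it from listed shapes. Every multiset is then counted once.

Multiply the restricted sum by $\ell^\ell/\ell!\le e^{wk}$ and average over $e^{O(k)}\log n$ colorings, drawn independently of $\theta$. Each term receives a weight of mean one that depends only on its vertex set. By Hoeffding's inequality and a union bound over at most $(n+1)^{wk}$ sets, all weights are within $2^{-k}$ of one, except with probability $2^{-k}$. By \eqref{eq:reweight}, the resulting root-mean-square error is at most $C2^{-k}$.

Summing errors and failure probabilities over the $O(m)$ functions in Lemma~\ref{lem:sample} gives $Cm2^{-k}\le\eps$. The total time is $e^{O(k)}n^{O(p)}=(n/\eps)^{O(1)}$. \qed

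\subsection{Proof of Theorem 3 -- Sampling Under a Spectral Condition}
We first treat a coupling matrix of small spectral norm, and then add the low-rank part.

\begin{lemma}\label{lem:spectral}
Let $\psi=\psi(h,\Theta)$ be $\beta$-balanced, $2\le k\le n$, and $\kappa:=\|\Theta\|\le c\beta/(k\log(n/\beta))^8$ for a small absolute constant $c$. For $|g|\le2$, a polynomial $P_g$ of degree at most $k$ in the $Z_i$ with $\|(X_g-P_g)\psi\|\le5\cdot2^{-k}$ can be computed in time $n^{O(k)}$.
\end{lemma}

\begin{proof}
The vectors $X_T\psi$, $T\subseteq[n]$, form an orthonormal basis. Write $M(T,B)=\langle X_TZ_B\rangle$. Define $\nu$ by
\[
\sum_{B\subseteq S}\nu(S\setminus B)M(\emptyset,B)=\mathbf 1(S=\emptyset).
\]
Explicitly, $\nu(S)$ is the sum of $\prod_l(-M(\emptyset,B_l))$ over ordered partitions of $S$ into nonempty blocks. Put
\[
W_S=\prod_{a\in S}(\ii\sin h_a)^{-1}\sum_{B\subseteq S}\nu(S\setminus B)Z_B,\qquad\mathcal A(T,S)=\langle X_TW_S\rangle .
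\]
Balance gives $|\sin h_a|\ge\sqrt\beta$. Let $K=\lceil Ck\log(n/\beta)\rceil$. We show that $\mathcal A$ is close to the identity for $|S|\le k$ and $|T|\le K$.

\emph{Step 1: expansion in links.} Fix $S,T$ and put $V=S\cup T$. We use two kinds of \emph{links}. The first is $\theta_{ab}$, with $a\in S$ and $b\in V\setminus\{a\}$, and has order one. The second is
\[
\Lambda_\alpha=\sum_{j\in[n]}\prod_{a\in S}\theta_{aj}^{\alpha_a},\qquad|\alpha|\ge2,
\]
and has order $|\alpha|$. A link joins the vertices of $V$ that it involves. A link of order $e$ has modulus at most $\kappa^e$. For $B\subseteq S$, rewrite the last two products in \eqref{eq:moment} as
\[
\prod_{j\in T\setminus B}\ii\tan u_j\ \prod_{j\in B}\sec u_j\ \exp\Big(\sum_{j\in[n]}\log\cos u_j\Big).
\]
This expresses $M(T,B)$, and hence $\mathcal A(T,S)$, as a power series in the links. We regard the links as independent variables. The coefficients depend only on $(h_a)_{a\in S}$.

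Define the \emph{weight} of such a series by replacing each coefficient with the supremum of its modulus over balanced $h$, and each link of order $e$ with $(2k)^{-e}$. The functions $\tan$, $\sec$ and $-\log\cos$ have nonnegative Taylor coefficients. Thus for $B\ne\emptyset$, the weight of $M(T,B)$ is at most $\tan(1/2)^{|T\setminus B|}\sec(1/2)^{|B|+1}\le4^{|B|}$. The bound $4^{|B|}$ is trivial for $B=\emptyset$. There are at most $(k+1)^{|S|}$ choices of $B$ together with an ordered partition of $S\setminus B$. Hence $\mathcal A(T,S)$ has weight at most $(8k/\sqrt\beta)^{|S|}$. Since $\kappa\le1/(2k)$, all these series converge absolutely.

\emph{Step 2: cancellations.} Split $V$ into two parts and set every link joining them to zero. Then $M$ factors over the parts, and so do $\nu$ and $\mathcal A$. The coefficient of a link monomial is therefore the product of the coefficients of its connected components. For nonempty $S'$ and $T'$, the series $\mathcal A(\emptyset,S')$ and $\mathcal A(T',\emptyset)$ vanish identically. The former vanishes by the definition of $\nu$.

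It follows that \emph{every component of a contributing monomial meets both $S$ and $T$}. In particular, a vertex touched by no link lies in $S\cap T$, and it contributes exactly $1$. The order-zero part of $\mathcal A$ is thus the identity.

A monomial of order $e\ge1$ touches at most $2e$ vertices, so it can contribute only if $|S\triangle T|\le2e$. Apply Step 1 to each possible set of touched vertices. The suprema of the coefficients of order $e$ then sum to at most
\begin{equation}\label{eq:weight}
(2K+1)^{2e}(2k)^e(8k/\sqrt\beta)^{2e}\le(CK^5/\beta)^e .
\end{equation}

\emph{Step 3: the norm of a monomial.} Fix $s=|S|$, $t=|T|$ and $r=|S\cap T|$. View a contributing monomial of order $e$ as a matrix from $s$-tuples to $t$-tuples of qubits, with the first $r$ positions identified. For now, allow all other coincidences. We show that its norm is at most $\kappa^e$, by the method of \cite{mingo}.

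A factor $\Lambda_\alpha$ involving only one vertex acts diagonally with norm at most $\kappa^{|\alpha|}$, so it can be removed. Represent each other $\Lambda_\alpha$ by a new summed vertex, joined to each $a$ by $\alpha_a$ edges. Represent $\theta_{ab}$ by an edge. List the vertices of $S$ in decreasing order of graph distance from $T$, followed by those of $T\setminus S$. Insert each summed vertex just before its last neighbor.

Every vertex outside $S$ now has an earlier neighbor, and every summed vertex has a later one. Every $a\in S\setminus T$ also has a later neighbor, namely the next vertex on a shortest path to $T$. Indeed, if that vertex is summed, it has a neighbor in $S$ closer to $T$ than $a$, so it is inserted after $a$.

Process the vertices in this order, giving those of $S$ an input wire and those of $T$ an output wire. Each vertex applies a map $\sum_i|i\rangle^{\otimes d'}\langle i|^{\otimes d}$ with $d,d'\ge1$, which has norm one. Each edge applies $\Theta$. This proves the bound $\kappa^e$.

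Next impose distinctness. Within each tuple, this is a projection. Between the non-identified positions of the two tuples, use inclusion--exclusion over partial matchings, of which there are at most $(K+1)^{2e}$. Imposing the equalities of one matching extracts a block-diagonal part, which cannot increase the norm. The coefficient of the monomial acts diagonally on the input. Finally, passing from tuples to sets through normalized symmetric vectors costs a factor
\[
\frac{\sqrt{s!\,t!}}{r!\,(s-r)!\,(t-r)!}\le K^{(s+t-2r)/2}\le K^e .
\]
Together with \eqref{eq:weight}, this bounds the norm of the order-$e$ part of $\mathcal A$, for fixed $s,t,r$, by $(CK^8\kappa/\beta)^e$.

\emph{Step 4: inversion.} For a vector $a$ indexed by sets, let $a_d$ be its part on sets of size $d$, and put $\|a\|_*=\sum_d2^d\|a_d\|_2$. Let $\Pi_d$ project onto sizes at most $d$. Given $s$ and $e$, at most $(2e+1)^2$ pairs $(t,r)$ contribute, and $2^{t-s}\le4^e$. Thus for $a=\Pi_ka$ and small $c$,
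\[
\|\Pi_K(\mathcal A-I)a\|_*\le\sum_{e\ge1}(CK^8\kappa/\beta)^e\|a\|_*\le\tfrac12\|a\|_* .
\]
Let $\mathbf e_g$ be the basis vector of the set $g$. The system $\Pi_k\mathcal Aa=\mathbf e_g$ therefore has a unique solution $a=\Pi_ka$, and $\|a\|_*\le8$. By \eqref{eq:moment}, it can be set up and solved in time $n^{O(k)}$. Put $P_g=\sum_Sa_SW_S$.

In the basis $X_T\psi$, the vector $(P_g-X_g)\psi$ vanishes for $|T|\le k$. Its part with $k<|T|\le K$ has norm at most $4\cdot2^{-k}$. For the remaining part, Parseval's identity and \eqref{eq:moment} give, for $|B|\le k$,
\[
\sum_T4^{|T\setminus B|}|M(T,B)|^2=\E_z\prod_{j\notin B}(1+3\sin^2u_j)\le e^{3\kappa^2k}\le4 .
\]
So the part of $Z_B\psi$ with $|T|>K$ has norm at most $2^{1+k-K}$. The absolute coefficients of $P_g$ in the basis $Z_B$ sum to at most $8((n+1)(k+1)/\sqrt\beta)^k$. By the choice of $K$, the remaining part has norm at most $2^{-k}$.
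\end{proof}

To use this in Lemma~\ref{lem:sample}, apply all two-body gates in $n$ rounds, with angles $\theta_{ij}/n$. There are at most $n^3$ gates. Every intermediate coupling matrix has norm at most $\|\Theta\|+\|\Theta\|_F/n\le2\|\Theta\|$. If this bound satisfies Lemma~\ref{lem:spectral}, then Lemma~\ref{lem:sample} applies with $\delta\le10n^32^{-k}$.

\medskip\noindent\emph{Removing a low-rank part.} Let $G$ be a standard Gaussian, $s>0$, and $\Omega\subset\mathbb R$ a finite union of bounded intervals. Fourier transforming $(2\pi s^2)^{-1/2}e^{-(y-\zeta)^2/(2s^2)-\ii\lambda y^2/4}$ in $y$ gives
\begin{equation}\label{eq:chirp}
e^{-\ii\lambda y^2/4}\Pr[y+sG\in\Omega]=\int_\Omega d\zeta\int_{\mathbb R}dp\ f_\zeta(p)\,e^{-\ii py/2}.
\end{equation}
Here $f_\zeta$ is an explicit complex Gaussian. Its modulus is $(2\pi s^2)^{-1/2}(1+\lambda^2s^4/4)^{1/4}$ times the density of $\mathcal N(\lambda\zeta,\,4s^{-2}+\lambda^2s^2)$.

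Suppose that $\Theta=\Theta'+\sum_a\lambda_av_av_a^T$ off the diagonal, with unit vectors $v_a$. Diagonal entries only contribute a global phase, which we ignore. Apply \eqref{eq:chirp} with $y=v_a\cdot z$ for each $a$. This replaces $\psi=\psi(h,\Theta)$ by
\begin{gather*}
\psi_\Omega=A\,\E\Big[\omega\,\psi\Big(h+\sum_ap_av_a,\Theta'\Big)\Big],\\
A=\prod_a|\Omega|(2\pi s^2)^{-1/2}(1+\lambda_a^2s^4/4)^{1/4}.
\end{gather*}
Here $\zeta_a$ is uniform on $\Omega$, $p_a$ has the Gaussian law above, and $\omega$ is a computable phase. Since $|\psi(z)|$ is constant,
\begin{equation}\label{eq:window}
\|\psi-\psi_\Omega\|^2\le\sum_a\Pr_{z,G}[v_a\cdot z+sG\notin\Omega],
\end{equation}
with $z$ uniform. Replacing the expectation by an average of $M=\lceil A^2/\eps^2\rceil$ independent draws gives a vector $\chi$ with $\E\|\chi-\psi_\Omega\|^2\le\eps^2$. Its absolute coefficients sum to $A$.

\medskip\noindent\emph{Completion of the proof.} Diagonalize $\Theta_1$, and move the eigenvalues with $|\lambda|\le\sqrt\rho$ into $\Theta_0$. After removing the diagonal, this gives $\Theta'$ with $\|\Theta'\|\le4\sqrt\rho$. For every $i$, the remaining eigenpairs satisfy $\sum_a\lambda_a^2v_{a,i}^2\le\rho^2$, and hence $\sum_av_{a,i}^2\le\rho$. Also $|\lambda_a|\le\sqrt n$.

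Take $s=1$ and $\Omega=[-C\sqrt L,C\sqrt L]$. Subgaussian tails bound \eqref{eq:window} by $\eps^2$, and $A,M\le e^{O((R+1)L)}$. Given the $\zeta_a$, the shift of $h_i$ is Gaussian with mean of modulus at most $C\rho\sqrt{RL}$ and variance at most $5\rho$. Except with probability $\eps$, all $nM$ shifts are therefore $O(\sqrt{\rho(R+1)L})$. Under the hypothesis on $\rho$, all $M$ circuits are then $(\beta/4)$-balanced.

Choose $k=O((R+1)L)$ large enough that $\delta=10n^32^{-k}$ makes the last error term in Lemma~\ref{lem:super} at most $\eps$. If $k>n$, use state-vector simulation. Otherwise Lemma~\ref{lem:spectral} applies to all intermediate circuits, provided the exponent $C$ in the theorem is large enough. Lemma~\ref{lem:super} then gives error $O(\eps)$ in time $n^{O((R+1)L)}$. Rescaling $\eps$ completes the proof. \qed

\subsection{Proof of Theorem 4 -- Sampling With a Nonzero Mean}
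Constants may now depend on $\mu_0$. Off the diagonal, write $\Theta=\Theta'+\lambda vv^T$, where $\lambda=\mu_0\sqrt n$, $v=(1,\dots,1)/\sqrt n$, and $\Theta'$ is centered Gaussian. Use the construction above with $s=n^{-1/4}$ and
\[
\Omega=\big\{\zeta:\ |\zeta|\le C\sqrt{\log n},\ \operatorname{dist}(\mu_0\zeta,\pi\mathbb Z)\ge\eps^2\big\}.
\]
A Gaussian of variance $1+s^2$ falls outside $\Omega$ with probability $O(\eps^2)$. The set $\Omega$ consists of $O(\sqrt{\log n})$ intervals. The Berry--Esseen theorem therefore bounds \eqref{eq:window} by $O(\eps^2+\sqrt{\log n/n})=O(\eps^2)$. Both $A$ and $M$ are polynomial in $n$.

Except with probability $O(1/n)$, all $|h_i|$ are at most $n^{-1/4}$, and in each of the $M$ draws the common shift is
\[
p/\sqrt n=\mu_0\zeta+O(n^{-1/4}\sqrt{\log n}).
\]
Since $\eps^2\ge n^{-1/5}$, every shifted angle is at distance at least $\eps^2/2$ from $\pi\mathbb Z$ for large $n$. All $M$ circuits are then $\beta$-balanced with $\beta\ge\eps^4/C\ge n^{-2/5}/C$. Their single-qubit angles are independent of $\Theta'$.

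Lemma~\ref{lem:super} requires only an inverse-polynomial error $\delta$, so the logarithm $L$ in Corollary~\ref{cor:dense} is $O(\log n)$. For small $c$, the hypothesis on $\sigma^2$ gives the conditions of that corollary with $\gamma=1/2$. The proof of Theorem~\ref{thm:poly} then supplies, in polynomial time, functions for Lemma~\ref{lem:sample} whose expected error and failure probability are below the required inverse polynomial. By Lemma~\ref{lem:super} and Jensen's inequality, the expected total variation error is $O(\eps)$. Replacing $\eps$ by a constant fraction of itself, which affects none of these estimates, completes the proof. \qed

\end{document}
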